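# Subdifferentials along generic surfaces: a Stegall principle with parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a proper lower semicontinuous epi-pointed function, possibly non-convex, on a Banach space with the Radon-Nikodym property. We show that, for a generic $C^1$ family $p(t)$, $t\in[0,1]^n$, of slopes in the interior of $\operatorname{dom}f^*$, the function $f-p(t)$ attains its minimum for every $t$. The minimum is strong outside a countably $\mathcal H^{n-1}$-rectifiable set of parameters. Likewise, a continuous convex function on an Asplund space is Fréchet differentiable along a generic $n$-dimensional $C^1$ surface outside such a set. For curves the exceptional set is countable. In separable spaces with the Radon-Nikodym property, this turns Rockafellar's formula for the closed convex envelope of $f$ into an integral along a single curve.

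## 1 Introduction

Let $X$ be a Banach space with the Radon-Nikodym property, $f:X\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous function, and $g$ its closed convex envelope. Suppose that $f$ is epi-pointed, which means that $U=\operatorname{int}(\operatorname{dom}f^*)$ is nonempty. Benoist and Daniilidis [2] proved that Rockafellar's formula [14] recovers $g$ from the Fenchel subdifferential of $f$: for $x_0\in\operatorname{dom}\partial f$,

$$g(y)=f(x_0)+\sup\Big\{\sum_{i=0}^{m-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_m^*,y-x_m\rangle\Big\},\tag{1}$$

where the supremum runs over all finite chains with $x_i^*\in\partial f(x_i)$. They also showed that $x_1,\dots,x_m$ can be chosen among the strongly exposed points of $g$. Their proof rests on the density of the strongly exposing slopes in $U$. By the theorems of Collier [4] and Stegall [15], these slopes even form a residual set.

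Can one move continuously through the range of $\partial f$, and how often must one then leave the strongly exposing slopes? We answer this for any finite number $n$ of parameters. A generic $C^1$ map $p:[0,1]^n\to U$ has the following properties (Theorem 15).

- For **every** $t$, all minimizing sequences of $f-p(t)$ are relatively compact. In particular the whole surface lies in the range of $\partial f$.
- The set of minimizers always has dimension at most $n$. For $1\le k\le n$, it has dimension at least $k$ only on a countably $\mathcal H^{n-k}$-rectifiable set of parameters.

These dimensions are optimal. For $n=1$ the minimizer moves continuously apart from countably many jumps, and if $X$ is separable, one curve can replace all the chains in (1) (Corollary 16).

The same proof applies to continuous convex functions on Asplund spaces (Corollary 14). In finite dimensions, the rectifiability of their singular sets is classical [1], [17]. In spaces with separable dual, the set of points of Fréchet non-differentiability is $\sigma$-porous [13], yet even in Hilbert space its complement can be Gauss null [11]. The closest result known to us is due to Lindenstrauss and Preiss [9] (see also [10]): this set meets a generic surface in a set of parameters of measure zero. We replace measure zero by rectifiability in codimension one. We also show that a generic surface contains no point of Gâteaux differentiability at which Fréchet differentiability fails. The parametric variational principles of [6] and [16] are of another kind, since they use convex objectives and nonlinear perturbations. Continuous paths of support points of convex sets are constructed in [5] and [16].

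We borrow the local perturbation of surfaces from [9], and the separation of a small set of subgradients from a distant one from [13]. Two further arguments remove the exceptional parameters altogether: an induction on $n$ by partial minimization (Lemma 9), and a control of the region where a perturbation is switched off (Lemma 10).

## 2 Preliminaries

All spaces are real. Put $Q=[0,1]^n$. For a Banach space $Z$, a *surface* is an element of $\mathcal P=C^1(Q,Z)$, normed by $\|p\|_\infty+\|p'\|_\infty$. For $n=0$ we set $\mathcal P=Z$. A property is *generic* if it holds outside a meager set. We use the Banach category theorem: a set that is locally meager at each of its points is meager.

We write $B^*$ for the closed unit ball of $Z^*$, and identify $\xi\circ p'(t)$, for $\xi\in Z^*$, with a vector of $\mathbb R^n$. The dimension of a subset of a Banach space is that of its affine hull. A subset of $\mathbb R^n$ is *countably $\mathcal H^d$-rectifiable* if countably many Lipschitz images of $\mathbb R^d$ cover it up to a set of $d$-dimensional Hausdorff measure zero. For $d=0$ this means that the set is countable.

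### 2.1 Admissible pairs and weak* slices

We refer to [12] for Asplund spaces and the Radon-Nikodym property. The next definition lets us treat both at once.

**Definition 1** A pair $(Z,V)$, with $V\subset Z^*$, is *admissible* if either $Z$ is an Asplund space and $V=Z^*$, or $V$ is a Banach space with the Radon-Nikodym property and $Z=V^*$. A function $\varphi:Z\to\mathbb R$ is *admissible* if it is convex, Lipschitz and $\sigma(Z,V)$-lower semicontinuous.

If $(Z,V)$ is admissible, then so is $(\mathbb R^m\times Z,\mathbb R^m\times V)$. The idea of the following dichotomy comes from Ghoussoub and Maurey [8].

**Lemma 2** *Let $(Z,V)$ be admissible, let $D\subset Z^*$ be nonempty, convex and $w^*$-compact, and let $\rho>0$. Then some nonempty $w^*$-open slice of $D$ has diameter at most $\rho$ or lies at positive distance from $V$.*

**Proof** In the Asplund case, $D$ has $w^*$-slices of arbitrarily small diameter [12, Theorem 2.32]. Suppose that $Z=V^*$ and that the assertion fails. Put $\eta_k=2^{-k}\rho/16$ and

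$$C_k=\{x\in V:\operatorname{dist}(x,D)<\eta_k\},\qquad k\ge0.$$

These sets are nonempty. Fix $x\in C_k$ and let $Y=\{y\in C_{k+1}:\|y-x\|>\rho/4\}$.

For each $\eta>0$, the convex set $\{\xi\in D:\operatorname{dist}(\xi,V)<\eta\}$ meets every slice, so it is $w^*$-dense in $D$. For every slice $S$, it therefore meets the nonempty relatively $w^*$-open set $\{\xi\in S:\|\xi-x\|>\rho/2\}$. Thus every slice is at distance zero from $Y$, and $\sup_Yz\ge\sup_Dz$ for all $z\in Z$. The Hahn-Banach theorem gives $\operatorname{dist}(x,\operatorname{co}Y)\le\eta_k$. Hence $x$ is a convex combination of points $y_i+e$, with $y_i\in Y$ and $\|e\|\le2\eta_k$.

Let $r_k=\sum_{j<k}2\eta_j$ and $C=\bigcup_k(C_k+r_kB_V)$, where $B_V$ is the closed unit ball of $V$. The set $C$ is bounded, and each of its points is a convex combination of points of $C$ at distance at least $\rho/8$ from it. All slices of $\overline{\operatorname{co}}\,C$ then have diameter at least $\rho/8$, contrary to the Radon-Nikodym property. □

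### 2.2 Approximate subdifferentials

Let $\varphi$ be admissible. After scaling, we always assume that it is $1$-Lipschitz, so that $\operatorname{dom}\varphi^*\subset B^*$. For $r\ge0$ set

$$G(z,\xi)=\varphi(z)+\varphi^*(\xi)-\langle\xi,z\rangle\ge0,\qquad\partial_r\varphi(z)=\{\xi\in Z^*:G(z,\xi)\le r\}.$$

These sets are convex and $w^*$-compact, and $\partial_0\varphi=\partial\varphi$. They meet $V$ when $r>0$, because $\varphi$ is $\sigma(Z,V)$-lower semicontinuous. For $u\in Z$ and $\xi,\zeta\in\operatorname{dom}\varphi^*$ we have

$$G(z+u,\zeta)-G(z+u,\xi)=G(z,\zeta)-G(z,\xi)-\langle\zeta-\xi,u\rangle,\tag{2}$$

$$\partial_r\varphi(z)\subset\partial_{r+2\|u\|}\varphi(z+u).\tag{3}$$

The $w^*$-compactness of $B^*$ will be used in the following form.

**(C)** If $(p_m,t_m)\to(p,t)$ in $\mathcal P\times Q$, $r_m\to0$ and $\xi_m\in\partial_{r_m}\varphi(p_m(t_m))$, then a subnet of $(\xi_m)$ converges weak* to some $\xi\in\partial\varphi(p(t))$. Along it, $\xi_m\circ p_m'(t_m)\to\xi\circ p'(t)$.

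**Definition 3** For a bounded set $S\subset Z^*$, let
$$w(S)=\inf_E\,\sup_{\xi\in S}\operatorname{dist}(\xi,E),$$
where $E$ ranges over the finite-dimensional subspaces of $Z^*$. We put $\kappa(z)=\kappa_\varphi(z)=\inf_{r>0}w(\partial_r\varphi(z))$.

Note that $w(S_1\cup S_2)=\max\{w(S_1),w(S_2)\}$.

**Lemma 4** *The function $\kappa$ is upper semicontinuous and vanishes at a generic point of $Z$. If $\kappa(z)=0$, then:*

*(i) every sequence $\xi_m\in\partial_{r_m}\varphi(z)$ with $r_m\to0$ has a subsequence converging in norm to a point of $\partial\varphi(z)$;*

*(ii) $\partial\varphi$ is norm-to-norm upper semicontinuous at $z$, and $\varphi$ is Fréchet differentiable at $z$ provided that $\partial\varphi(z)$ is a singleton.*

**Proof** Upper semicontinuity follows from (3). The function $\varphi$ is generically Fréchet differentiable, by the definition of an Asplund space or by Collier's theorem [4]. At a point of Fréchet differentiability, $\operatorname{diam}\partial_r\varphi(z)\to0$ as $r\to0$, so $\kappa(z)=0$.

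If $\kappa(z)=0$, then for every $\delta>0$ some $\partial_r\varphi(z)$ with $r>0$ is covered by finitely many balls of radius $\delta$. This gives (i). Together with (3) it gives the upper semicontinuity in (ii), and the last assertion follows. □

### 2.3 Avoidable sets

**Definition 5** For a fixed $n$, a set $A\subset Z$ is *avoidable* if $p(Q)\cap A=\emptyset$ for a generic $p\in\mathcal P$.

Countable unions of avoidable sets are avoidable. The surfaces missing a closed set form an open set, so a closed set is avoidable as soon as these surfaces are dense.

**Lemma 6** *Suppose that $A$ is covered by open sets $O$ for which $A\cap O$ is avoidable. Then $A$ is avoidable.*

**Proof** Let $(Q_j)$ enumerate the closed dyadic subcubes of $Q$. Let $\mathcal M_j$ be the set of surfaces for which $p(Q_j)$ meets $A$ and is contained in one of the sets $O$. The condition $p(Q_j)\subset O$ is open, so $\mathcal M_j$ is locally meager, hence meager. Every surface meeting $A$ belongs to some $\mathcal M_j$. □

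## 3 Subdifferentials along generic surfaces

The results announced in the introduction follow from the next theorem.

**Theorem 7** *Let $(Z,V)$ and $\varphi$ be admissible and let $n\ge1$. A generic surface $p\in C^1(Q,Z)$ has the following properties.*

*(A1) $\kappa(p(t))=0$ for every $t\in Q$.*

*(A2) $\dim\partial\varphi(p(t))\le n$ for every $t\in Q$, and for $1\le k\le n$ the set*
$$S_k(p)=\{t\in Q:\dim\partial\varphi(p(t))\ge k\}$$
*is countably $\mathcal H^{n-k}$-rectifiable.*

*(A3) If $n=1$, then $\xi\mapsto\langle\xi,p'(t)\rangle$ is injective on $\partial\varphi(p(t))$ for every $t\in Q$.*

### 3.1 Proof of (A1)

We argue by induction on $n$. The case $n=0$ is in Lemma 4. In this subsection we fix $n\ge1$ and assume (A1) in dimension $n-1$, for all admissible pairs and functions.

For a $w^*$-compact set $K\subset Z^*$, consider the closed set

$$N(K)=\{z\in Z:\partial\varphi(z)\cap K\ne\emptyset\}.$$

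Lemmas 8 and 10 deal with the two kinds of sets $K$ supplied by Lemma 2.

**Lemma 8** *If $K$ is nonempty, convex and $w^*$-compact and $d=\operatorname{dist}(K,V)>0$, then $N(K)$ is avoidable.*

**Proof** Let $p\in\mathcal P$ and $\varepsilon>0$. By (3) and compactness, there is a finite set $F\subset V$ such that every $t\in Q$ has some $v\in F$ with $G(p(t),v)<\varepsilon d/2$. Separating $K+\frac d2B^*$ from $\operatorname{span}F$, we find a unit vector $z\in Z$ that annihilates $F$ and satisfies $\langle\xi,z\rangle\le-d/2$ on $K$. By (2),
$$G(p(t)+\varepsilon z,\xi)>G(p(t)+\varepsilon z,v)\ge0\qquad(\xi\in K).$$
Thus $p+\varepsilon z$ misses $N(K)$. □

Put $\Sigma(p,t)=\{\xi\circ p'(t):\xi\in\partial\varphi(p(t))\}\subset\mathbb R^n$. We call $t$ a *corner* of $p$ if this set has more than one point.

**Lemma 9** *The set $\mathcal K$ of surfaces $p$ such that $\kappa(p(t))=0$ at every corner $t$ is residual.*

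**Proof** Single out one coordinate and write $t=(\tau,y)$ with $y\in[0,1]^{n-1}$. For $c>0$, consider the surfaces for which there are $t\in Q$ and $\xi_\pm\in\partial\varphi(p(t))$ with

$$\kappa(p(t))\ge c,\qquad\langle\xi_+-\xi_-,\partial_\tau p(t)\rangle\ge c.\tag{4}$$

They form a closed set, by (C) and Lemma 4. It suffices to show that this set has empty interior. Polynomial maps are dense in $\mathcal P$, so we start from a polynomial $p$.

Choose $M>0$ so that $t\mapsto\langle\xi,p(t)\rangle+M|t|^2$ is convex on $Q$ for every $\xi\in B^*$, and let $L=\|p'\|_\infty+2M\sqrt n$. For rational $\sigma$, define on $\mathbb R^{n-1}\times Z$

$$\psi_\sigma(y,z)=\min_{t=(\tau,y')\in Q}\big\{\varphi(p(t)+z)+M|t|^2-\sigma\tau+L|y-y'|\big\}.$$

The expression in braces is jointly convex in $(t,y,z)$. It is jointly lower semicontinuous when $Z$ carries $\sigma(Z,V)$, and uniformly Lipschitz in $(y,z)$. Since $Q$ is compact, $\psi_\sigma$ is admissible.

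Apply the induction hypothesis on the cube $[-1,2]^{n-1}$ to all the $\psi_\sigma$. It gives a map $(Y,W)$ into $\mathbb R^{n-1}\times Z$, arbitrarily $C^1$-close to $y\mapsto(y,0)$, on whose image every $\kappa_{\psi_\sigma}$ vanishes. By the contraction principle and the inverse function theorem, $Y$ has a $C^1$ inverse over $[0,1]^{n-1}$, with derivative of norm at most $2$. Thus $v=W\circ Y^{-1}$ is as $C^1$-small as we wish, and

$$\kappa_{\psi_\sigma}(y,v(y))=0\qquad(y\in[0,1]^{n-1},\ \sigma\text{ rational}).\tag{5}$$

When $n=1$, $v$ is simply a small vector. Set $\tilde p(\tau,y)=p(\tau,y)+v(y)$, so that $\partial_\tau\tilde p=\partial_\tau p$.

Suppose that $t_0=(\tau_0,y_0)$ and $\xi_\pm\in\partial\varphi(\tilde p(t_0))$ satisfy $\langle\xi_+-\xi_-,\partial_\tau p(t_0)\rangle>0$. Choose a rational $\sigma$ such that $\sigma-2M\tau_0$ lies strictly between the numbers $\langle\xi_\pm,\partial_\tau p(t_0)\rangle$. For a sufficiently small fixed $\lambda>0$, every $\xi\in B^*$ admits $\xi'\in[\xi_-,\xi_+]$ such that $\zeta=\lambda\xi+(1-\lambda)\xi'$ satisfies
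$$\langle\zeta,\partial_\tau p(t_0)\rangle=\sigma-2M\tau_0.$$
The gradient at $t_0$ of the convex function $t\mapsto\langle\zeta,p(t)\rangle+M|t|^2-\sigma\tau$ is then of the form $(0,\eta)$, with $|\eta|\le L$.

If $\xi\in\partial_r\varphi(\tilde p(t_0))$, then $\zeta$ belongs to this set too. Writing $z_0=v(y_0)$, we obtain for all $t=(\tau,y')\in Q$ and all $(y,z)$

$$\begin{aligned}&\varphi(p(t)+z)+M|t|^2-\sigma\tau+L|y-y'|\\&\quad\ge\varphi(p(t_0)+z_0)+M|t_0|^2-\sigma\tau_0-r+\eta\cdot(y-y_0)+\langle\zeta,z-z_0\rangle\\&\quad\ge\psi_\sigma(y_0,z_0)-r+\eta\cdot(y-y_0)+\langle\zeta,z-z_0\rangle.\end{aligned}$$

Hence $(\eta,\zeta)\in\partial_r\psi_\sigma(y_0,z_0)$. Modulo $\operatorname{span}\{\xi_-,\xi_+\}$, the set $\lambda\,\partial_r\varphi(\tilde p(t_0))$ is therefore contained in the projection of $\partial_r\psi_\sigma(y_0,z_0)$ on $Z^*$. By (5), $\kappa(\tilde p(t_0))=0$. So $\tilde p$ does not satisfy (4) at any point. □

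**Lemma 10** *Let $c>0$ and $A=\{z:\kappa(z)\ge c\}$. There is $\rho=\rho(c,n)>0$ such that $A\cap N(K)$ is avoidable for every $w^*$-compact set $K\subset B^*$ of diameter at most $\rho$.*

**Proof** Put $\nu=2^n$, $a=48\nu\sqrt n/c$ and $\rho=1/(4a)$. We may assume that the closed set $A\cap N(K)$ is nonempty.

*Step 1: tangential contacts.* Say that $p$ has a *tangential contact* at $t$ if there is $\xi\in K\cap\partial\varphi(p(t))$ such that the sets

$$F_r(p,t,\xi)=\{\zeta\in\partial_r\varphi(p(t)):|(\zeta-\xi)\circ p'(t)|\le r\}$$

satisfy $w(F_r(p,t,\xi))\ge c$ for all $r>0$. This forces $p(t)\in A\cap N(K)$.

The condition is closed in $(p,t)$. Indeed, along a subnet given by (C), eventually $F_{r/2}(p_m,t_m,\xi_m)\subset F_r(p,t,\xi)$. Hence the set $\mathcal O$ of surfaces without tangential contacts is open.

Suppose that $p\in\mathcal K$ and $p(t)\in A\cap N(K)$, and take $\xi\in K\cap\partial\varphi(p(t))$. Then $t$ is not a corner. By (C), each $F_r(p,t,\xi)$ contains some $\partial_{r'}\varphi(p(t))$ with $r'>0$, so the contact is tangential. Thus all surfaces in $\mathcal O\cap\mathcal K$ miss $A\cap N(K)$, and it is enough to prove that $\mathcal O$ is dense.

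Given $p\in\mathcal K$ and $\theta>0$, we shall find $u\in\mathcal P$ with $p+u\in\mathcal O$ and with norm at most $C(c,n)\theta$.

*Step 2: constants and scale.* Fix a nonnegative $\chi\in C_c^\infty((-1,1)^n)$ with $\sum_{i\in\mathbb Z^n}\chi(\cdot-i)=1$, and let $C_0=\nu\|\nabla\chi\|_\infty$. On each unit lattice cube, every partial sum $B=\sum_{i\in I}\chi(\cdot-i)$ is a translate of one of finitely many smooth functions. By Sard's theorem and compactness, there are $\gamma>0$ and an interval $[\beta,\beta+\ell]\subset(1/2,1)$, independent of $I$, such that

$$|\nabla B|\ge\gamma\quad\text{wherever }B\in[\beta,\beta+\ell].\tag{6}$$

We decrease $\ell>0$ so that $\ell\le\gamma/(2+2aC_0)$.

Since $p$ has no corner in $p^{-1}(A)$, property (C) gives $r_0>0$ such that

$$|(\zeta-\xi)\circ p'(t)|\le\theta\quad\text{if }\operatorname{dist}(p(t),A)\le r_0\text{ and }\zeta,\xi\in\partial_{r_0}\varphi(p(t)).\tag{7}$$

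Choose $h\in(0,1]$ so small that $\theta h$ and $a\theta h/\ell^2$ are at most $r_0/8$, and that
$$\|p(t)-p(t')\|\le r_0/8,\qquad\|p'(t)-p'(t')\|\le\theta/2\qquad\text{for }|t-t'|\le2\sqrt n\,h.$$
Define

$$T=\{t:\operatorname{dist}(p(t),A\cap N(K))\le r_0/8\},\qquad d(t)=\min_{\xi\in K}G(p(t),\xi),$$
$$H(t)=\{\zeta:G(p(t),\zeta)\le d(t)+\theta h\}.$$

By (3), $d\le r_0/4$ on $T$. We claim that

$$G(p(t'),\zeta)\le d(t')+5\sqrt n\,\theta h\qquad(t\in T,\ \zeta\in H(t),\ |t-t'|\le2\sqrt n\,h).\tag{8}$$

Indeed, let $\xi\in K$ attain $d(t')$. By the choice of $h$, (7) applies to $\zeta$ and $\xi$ at $t'$, and so $|\langle\zeta-\xi,p(t')-p(t)\rangle|\le2\theta|t-t'|$. Now (8) follows from (2) and $G(p(t),\xi)\ge d(t)$.

*Step 3: the perturbation.* Call $t\in T$ *active* if $w(H(t))>c/2$. Put $\chi_i(t)=\chi(t/h-i)$. Let $I$ be the finite set of indices $i$ for which $\chi_i(t_i)>0$ at some active point $t_i$. Fix these points and a linear order on $I$.

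By $w^*$-compactness, for each $i\in I$ there is $\mu_i\in H(t_i)$ such that $w(H(t_i)\cap O)>c/2$ for every $w^*$-neighborhood $O$ of $\mu_i$. Fix $\xi_0\in K$. We choose $\zeta_i\in H(t_i)$ and unit vectors $z_i\in Z$ in order. Let $E_i$ be spanned by $\xi_0$, all the $\mu_j$, and the $\zeta_j$ with $j<i$. Take $\zeta_i$ with
$$\operatorname{dist}(\zeta_i,E_i)>c/2,\qquad|\langle\zeta_i-\mu_i,z_j\rangle|<\rho\quad(j<i).$$
Since $E_i$ is $w^*$-closed, we can then take $z_i$ annihilating $E_i$ with $\langle\zeta_i,z_i\rangle>c/2$. The outcome is

$$\langle\zeta_i,z_i\rangle>c/2,\qquad|\langle\zeta_i,z_j\rangle|\le\rho\quad(j\ne i),\qquad|\langle\xi,z_j\rangle|\le\rho\quad(\xi\in K).\tag{9}$$

Set

$$b=\sum_{i\in I}\chi_i,\qquad q=\sum_{i\in I}\chi_iz_i,\qquad\Lambda(s)=\frac{\max\{s-\beta,0\}^2}{\ell^2},\qquad u=a\theta h\,\Lambda(b)\,q.$$

Then $\|q\|\le1$, while $|\nabla b|$ and $\|q'\|$ are at most $C_0/h$. Also $b=1$ at every active point. The map $u$ is of class $C^1$, with
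$$\|u\|_\infty\le a\theta h/\ell^2\le r_0/8,\qquad\|u'\|_\infty\le3aC_0\theta/\ell^2.$$
This is the required bound on its norm.

*Step 4: $\tilde p=p+u$ belongs to $\mathcal O$.* Suppose that $\tilde p$ has a tangential contact at $t$, with $\xi\in K\cap\partial\varphi(\tilde p(t))$ as in Step 1. Then $t\in T$.

Assume first that $b(t)\ge\beta+\ell$. Then $\Lambda(b(t))\ge1$, and $\chi_i(t)\ge1/(2\nu)$ for some $i\in I$. By (9),
$$\langle\zeta_i-\xi,q(t)\rangle\ge\frac c{4\nu}-2\rho\ge\frac c{8\nu}.$$
Since $|t-t_i|\le2\sqrt n\,h$, relations (2) and (8) give the contradiction
$$0\le G(\tilde p(t),\zeta_i)-G(\tilde p(t),\xi)\le5\sqrt n\,\theta h-6\sqrt n\,\theta h<0.$$

Assume now that $b(t)<\beta+\ell$. Then $t$ is not active, $\Lambda(b(t))\le1$ and $\|u(t)\|\le a\theta h$. Let $r=\theta h/4$ and $\zeta\in F_r(\tilde p,t,\xi)$. We claim that

$$|\langle\zeta-\xi,u(t)\rangle|\le\theta h/2.\tag{10}$$

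If $b(t)\le\beta$, then $u(t)=0$. Otherwise, note that $\zeta,\xi\in\partial_{r_0}\varphi(p(t))$ by (3). So (7) and the definition of $F_r$ give $|(\zeta-\xi)\circ u'(t)|\le2\theta$. At $t$ we have
$$(\zeta-\xi)\circ u'=a\theta h\,\Lambda'(b)\langle\zeta-\xi,q\rangle\nabla b+a\theta h\,\Lambda(b)\,(\zeta-\xi)\circ q'.$$
The last term has norm at most $2aC_0\theta$, and $|\nabla b|\ge\gamma/h$ by (6). Consequently
$$a\theta h\,\Lambda'(b)\,|\langle\zeta-\xi,q\rangle|\le(2+2aC_0)\,\theta h/\gamma.$$
Multiplying by $\Lambda(b)/\Lambda'(b)\le\ell/2$ proves (10).

Finally, let $\hat\xi\in K$ attain $d(t)$. By (2) and (10),
$$G(p(t),\zeta)-d(t)\le r+\langle\zeta-\xi,u(t)\rangle+\langle\xi-\hat\xi,u(t)\rangle\le\frac{\theta h}4+\frac{\theta h}2+\rho a\theta h=\theta h.$$
Thus $F_r(\tilde p,t,\xi)\subset H(t)$. As $t$ is not active, $w(F_r(\tilde p,t,\xi))\le c/2$, again a contradiction. □

**Proof of (A1)** Fix $c>0$, and let $A$ and $\rho$ be as in Lemma 10. Let $\mathcal D$ be the family of convex $w^*$-compact sets $D\subset B^*$, possibly empty, for which $A\setminus N(D)$ is avoidable. It contains $B^*$.

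If $(D_i)$ is a chain in $\mathcal D$, then $w^*$-compactness gives
$$Z\setminus N\Big(\bigcap_iD_i\Big)=\bigcup_i\big(Z\setminus N(D_i)\big).$$
The sets on the right are open, so $\bigcap_iD_i\in\mathcal D$ by Lemma 6. By Zorn's lemma, $\mathcal D$ has a minimal element $D$.

Suppose that $D\ne\emptyset$. Taking a slightly thinner slice than the one in Lemma 2, we find $z\in Z$ and $\alpha<\sup_Dz$ such that $K=\{\xi\in D:\langle\xi,z\rangle\ge\alpha\}$ has diameter at most $\rho$ or lies at positive distance from $V$. In either case $A\cap N(K)$ is avoidable. The proper subset $D'=\{\xi\in D:\langle\xi,z\rangle\le\alpha\}$ of $D$ satisfies
$$A\setminus N(D')\subset\big(A\setminus N(D)\big)\cup\big(A\cap N(K)\big).$$
Hence $D'\in\mathcal D$, contrary to minimality.

So $D=\emptyset$ and $A$ is avoidable. Taking $c=1,1/2,1/3,\dots$ completes the induction. □

### 3.2 Proof of (A2) and (A3)

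Fix $1\le k\le n+1$. Call a subset of $Q$ *null* if it has $\mathcal H^{n-k}$-measure zero. For $k\ge n$ this is understood to mean that it is empty.

**Lemma 11** *Let $K_0,\dots,K_k\subset Z^*$ be $w^*$-compact. Suppose that some $z_1,\dots,z_k\in Z$ satisfy*

$$|\langle\xi_i-\xi_0,z_j\rangle-\delta_{ij}|\le\frac1{2k}\qquad(1\le i,j\le k,\ \xi_0\in K_0,\ \xi_i\in K_i).\tag{11}$$

*Let $\Delta(p)$ be the set of $t$ for which there are $\xi_i\in K_i\cap\partial\varphi(p(t))$, $0\le i\le k$, such that the vectors $\xi_i\circ p'(t)$ are affinely dependent. Then $\Delta(p)$ is null for a generic $p$.*

**Proof** By (C), the map $\Delta$ has closed graph, so it is upper semicontinuous with compact values. Having $\Delta(p)=\emptyset$ is therefore an open condition. For $k<n$, so is having a finite cover of $\Delta(p)$ by open balls whose radii satisfy $\sum r_j^{n-k}<\varepsilon$. Thus the surfaces with $\Delta(p)$ null form a $G_\delta$ set, and it remains to prove that they are dense.

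Fix $p$ and put $Ja=\sum_ja_jz_j$ for $a\in\mathbb R^k$. Call $(t,a)$ a *tie* if $\partial\varphi(p(t)+Ja)$ meets every $K_i$. Given two ties $(t,a)$ and $(t',a')$, we may assume that $a_i-a_i'=\|a-a'\|_\infty$ for some $i$. Take a subgradient $\xi_0\in K_0$ at the first tie and a subgradient $\xi_i\in K_i$ at the second. Monotonicity and (11) give
$$\tfrac12\|a-a'\|_\infty\le\langle\xi_i-\xi_0,J(a-a')\rangle\le2\|p(t)-p(t')\|.$$
Hence all ties lie on the graph of a Lipschitz map $\alpha:\mathbb R^n\to\mathbb R^k$, and $\Delta(p+Ja)\subset\alpha^{-1}(a)$. If $k=n+1$, this set is empty for almost every $a$.

Let $k\le n$. At almost every interior point $t$ of $Q$, both $\alpha$ and $\varphi\circ(p+J\alpha)$ are differentiable. At such a point, the derivative of the latter function equals $\xi\circ(p'(t)+J\alpha'(t))$ for every $\xi\in\partial\varphi(p(t)+J\alpha(t))$. For subgradients $\xi_i\in K_i$ it follows that
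$$(\xi_i-\xi_0)\circ p'(t)=-\sum_j\langle\xi_i-\xi_0,z_j\rangle\nabla\alpha_j(t).$$
The matrix on the right is invertible, by (11). If such a point $t$ belongs to some $\Delta(p+Ja)$, then $\alpha'(t)$ therefore has rank less than $k$.

All the sets $\Delta(p+Ja)$ thus lie in one measurable set $E$ on which the $k$-dimensional Jacobian of $\alpha$ vanishes almost everywhere. By the coarea formula [7, Section 3.4],
$$\int_{\mathbb R^k}\mathcal H^{n-k}(E\cap\alpha^{-1}(a))\,da=\int_E\sqrt{\det(\alpha'\alpha'^{\,T})}\,dt=0.$$
In all cases $\Delta(p+Ja)$ is null for almost every $a$, which proves density. □

**Proof of (A2) and (A3)** For an integer $m\ge1$, let $\Delta_{k,m}(p)$ be the set of $t$ for which there are $\xi_0,\dots,\xi_k\in\partial\varphi(p(t))$ such that

- the vectors $\xi_i\circ p'(t)$ are affinely dependent;
- $\langle\xi_i-\xi_0,z_j\rangle=\delta_{ij}$ for some $z_1,\dots,z_k\in Z$ of norm at most $m$.

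Let $p_0$ satisfy (A1). By (3) and the compactness of $Q$, one finite family of closed balls of diameter $1/(4km)$ covers $\partial\varphi(p(Q))$ for all $p$ near $p_0$. Balls of this family containing $\xi_0,\dots,\xi_k$ as above satisfy (11). So, near $p_0$, the set $\Delta_{k,m}(p)$ is covered by finitely many of the sets in Lemma 11. Such surfaces $p_0$ are dense, and the Banach category theorem shows that $\Delta_{k,m}(p)$ is null for a generic $p$.

Every affinely independent $(k+1)$-tuple satisfies the second condition for some $m$. Hence, for a generic $p$ and all $t$ outside a null set, the map $\xi\mapsto\xi\circ p'(t)$ preserves the affine independence of $(k+1)$-tuples in $\partial\varphi(p(t))$. For $k=n+1$ this gives $\dim\partial\varphi(p(t))\le n$ everywhere. For $k=n=1$ it gives (A3).

For $k\le n$, it remains to show that $\{t:\dim\Sigma(p,t)\ge k\}$ is countably $\mathcal H^{n-k}$-rectifiable. We follow the argument of [17]. Monotonicity and the uniform continuity of $p'$ give

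$$(s-s')\cdot(t-t')\ge-o(|t-t'|),\tag{12}$$

uniformly for $s\in\Sigma(p,t)$ and $s'\in\Sigma(p,t')$.

Take affinely independent points $s_0,\dots,s_k\in\mathbb R^n$ with rational coordinates, and let $\Pi$ be the orthogonal projection onto the span of their differences. Take a rational $\delta>0$ with $\max_{i,j}(s_i-s_j)\cdot v\ge6\delta|\Pi v|$ for all $v$. Let $R$ be the set of $t$ for which $\Sigma(p,t)$ meets every ball $B(s_i,\delta)$. These countably many sets $R$ cover $\{t:\dim\Sigma(p,t)\ge k\}$.

For sufficiently close $t,t'\in R$, (12) yields $(s_i-s_j)\cdot(t-t')\le3\delta|t-t'|$ for all $i,j$. Hence $|\Pi(t-t')|\le|t-t'|/2$, and $R$ lies locally on a Lipschitz graph over the $(n-k)$-dimensional space $\ker\Pi$. □

**Remark 12** The dimensions in (A2) cannot be lowered. Let $\varphi=\max\{0,\xi_1,\dots,\xi_k\}$, where $k\le n$ and the $\xi_i\in V$ are linearly independent. The surfaces crossing $\bigcap_i\ker\xi_i$ transversally at an interior point of $Q$ form a nonempty open set. For each of them, $S_k(p)$ contains a manifold of dimension $n-k$.

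**Remark 13** Small translations of a given surface do not suffice for (A1) in general. By [11], there is an equivalent norm $\varphi$ on $\ell_2$ whose points of Fréchet differentiability form an Aronszajn null set. Suppose that every finite-dimensional parallelepiped had arbitrarily small translates inside $\{\kappa=0\}$. Adding one short edge at a time and translating by rapidly decreasing amounts, we would obtain a cube $x+\sum_{j\ge1}[0,\varepsilon_j]e_j$ inside all the open sets $\{\kappa<1/m\}$. Aronszajn null sets are null for the product measure on this cube, and $\varphi$ is Gâteaux differentiable outside such a set [3, Chapter 6]. By Lemma 4, $\varphi$ would be Fréchet differentiable almost everywhere on the cube, a contradiction.

### 3.3 Application: differentiability in Asplund spaces

For an open set $U\subset Z$, we denote by $C^1(Q,U)$ the open subset of $\mathcal P$ formed by the surfaces with values in $U$.

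**Corollary 14** *Let $\varphi$ be a continuous convex function on a nonempty open convex subset $U$ of an Asplund space, and let $n\ge1$. A generic $p\in C^1(Q,U)$ satisfies (A2). Moreover, at every point of $p(Q)$, $\partial\varphi$ is norm-to-norm upper semicontinuous and Gâteaux differentiability implies Fréchet differentiability. In particular, the set*
$$\{t\in Q:\varphi\text{ is not Fréchet differentiable at }p(t)\}$$
*is countably $\mathcal H^{n-1}$-rectifiable, and is countable if $n=1$.*

**Proof** Given $p_0\in C^1(Q,U)$ and $R$ large, the Lipschitz convex function $z\mapsto\inf_{y\in U}\{\varphi(y)+R\|z-y\|\}$ agrees with $\varphi$ near $p_0(Q)$. All the assertions are local in $Z$. By Theorem 7 and Lemma 4 they hold generically near $p_0$, and we conclude by the Banach category theorem. □

### 3.4 Application: minimization and representation of epi-pointed functions

In this subsection $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and epi-pointed, $g=\overline{\operatorname{co}}f$ and $U=\operatorname{int}(\operatorname{dom}f^*)$. For $z\in X^*$, let $M(z)=(\partial f)^{-1}(z)$ be the set of minimizers of $f-z$. As in [2], a point $x$ is *strongly exposed for $g$ by $z$* if $(z,-1)$ strongly exposes $\operatorname{epi}g$ at $(x,g(x))$. Equivalently, every minimizing sequence of $g-z$ converges to $x$.

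**Theorem 15** *Suppose that $X$ has the Radon-Nikodym property and let $n\ge1$. A generic $p\in C^1(Q,U)$ has the following properties.*

*(B1) For every $t$, each minimizing sequence of $f-p(t)$ or of $g-p(t)$ has a norm convergent subsequence. In particular $M(p(t))$ is nonempty and compact.*

*(B2) For every $t$, $\dim M(p(t))\le n$ and $\partial f^*(p(t))=\operatorname{co}M(p(t))$.*

*(B3) For $1\le k\le n$, the set $S_k=\{t:\dim M(p(t))\ge k\}$ is countably $\mathcal H^{n-k}$-rectifiable. For $t\notin S_1$, the only point of $M(p(t))$ is strongly exposed for $g$ by $p(t)$.*

**Proof** It suffices to work near a given $p_0\in C^1(Q,U)$. The function $f^*=g^*$ is continuous on $U$, so $|f^*|\le C$ on the $2\delta$-neighborhood of $p_0(Q)$, for some $C,\delta>0$. Let $z$ belong to the $\delta$-neighborhood, and suppose that

$$g(x)-\langle z,x\rangle\le-f^*(z)+r,\qquad0\le r\le1.\tag{13}$$

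Fenchel's inequality at $z+e$ gives $\langle e,x\rangle\le2C+1$ for $\|e\|\le\delta$. Thus $\|x\|\le R:=(2C+1)/\delta$. The admissible function
$$\varphi(z)=\sup_{\|x\|\le R}\{\langle z,x\rangle-g(x)\}$$
therefore agrees with $f^*$ on the $\delta$-neighborhood, and there (13) implies $x\in\partial_r\varphi(z)$.

Let $p$ be close to $p_0$ and satisfy the conclusions of Theorem 7 for $\varphi$. Put $z=p(t)$. A minimizing sequence of $f-z$ is also minimizing for $g-z$. So (B1) follows from (A1), Lemma 4 and the lower semicontinuity of $f$.

Clearly $M(z)\subset\partial f^*(z)=\partial\varphi(z)$. By (A2), $\operatorname{co}M(z)$ is compact and has dimension at most $n$. Let $\xi\in\partial f^*(z)$, $e\in X^*$ and $\varepsilon_j\downarrow0$, and choose $x_j$ minimizing $f-(z+\varepsilon_je)$ up to $\varepsilon_j^2$. Then
$$\varepsilon_j\langle\xi,e\rangle\le f^*(z+\varepsilon_je)-f^*(z)\le\varepsilon_j\langle e,x_j\rangle+\varepsilon_j^2.$$
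The sequence $(x_j)$ is bounded, hence minimizing for $f-z$. By (B1), $\langle\xi,e\rangle\le\max_{x\in M(z)}\langle e,x\rangle$. As $e$ is arbitrary, $\xi\in\operatorname{co}M(z)$, which proves (B2).

The rectifiability in (B3) is now (A2). If $t\notin S_1$, then $g-z$ has a single minimizer by (B2), and all its minimizing sequences converge to it by (B1). □

We finally return to formula (1). Give $C^1([0,\infty),U)$ the topology of uniform convergence of $p$ and $p'$ on bounded intervals. It is a $G_\delta$ subset of a Fréchet space, hence a Baire space.

**Corollary 16** *Suppose that $X$ is separable and has the Radon-Nikodym property. For a generic $p\in C^1([0,\infty),U)$, there is a right-continuous map $x:[0,\infty)\to X$ with left limits such that $p(t)\in\partial f(x(t))$ for every $t$, and $x(t)$ is strongly exposed for $g$ by $p(t)$ for all but countably many $t$. Moreover, for every $y\in X$,*

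$$g(y)=f(x(0))+\sup_{T\ge0}\Big\{\int_0^T\langle p,dx\rangle+\langle p(T),y-x(T)\rangle\Big\}.\tag{14}$$

*Here the integral is the limit of the sums $\sum_i\langle p(t_i),x(t_{i+1})-x(t_i)\rangle$ as the mesh of the partition of $[0,T]$ tends to zero.*

**Proof** Restriction to $[0,m]$ is a continuous open map, since a small perturbation on $[0,m]$ extends to a small one supported in $[0,m+1]$. Hence a generic $p$ satisfies the conclusions of Theorem 15, and (A3) for $f^*$, on every interval $[0,m]$.

Thus $\partial f^*(p(t))$ is a segment $[x_-(t),x_+(t)]$, possibly degenerate, with endpoints in $M(p(t))$. We label them so that $x_+(t)$ is the unique maximizer of $p'(t)$ on the segment, and put $x=x_+$.

Let $t_j\downarrow t$. The sequence $x(t_j)$ is bounded and minimizing for $f-p(t)$, so it is relatively compact. By monotonicity, each of its cluster points $\bar x\in M(p(t))$ satisfies $\langle p'(t),\bar x-x_+(t)\rangle\ge0$. Hence $x(t_j)\to x_+(t)$. In the same way, the left limit at $t>0$ is $x_-(t)$. In particular $x$ is continuous outside a countable set.

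For a partition $(t_i)$ of $[0,T]$, write $x_i=x(t_i)$. The subgradient inequalities give
$$0\le f(x(T))-f(x(0))-\sum_i\langle p(t_i),x_{i+1}-x_i\rangle\le\max_{[0,T]}\|p'\|\sum_i(t_{i+1}-t_i)\|x_{i+1}-x_i\|.$$
The last sum tends to zero with the mesh, by dominated convergence. The right side of (14) therefore equals

$$\sup_{T\ge0}\{\langle p(T),y\rangle-f^*(p(T))\}.\tag{15}$$

Since $f^*$ is convex and $U\ne\emptyset$, we have $g=\sup_{z\in U}\{z-f^*(z)\}$. By the Lindelöf property of $X\times\mathbb R$, a sequence $(z_j)\subset U$ suffices in this supremum. For each $j$ and $\varepsilon>0$, the curves meeting $B(z_j,\varepsilon)$ form an open set. This set is dense, because $U$ is convex and a curve can be modified after an arbitrarily large time. So the closure of the image of a generic curve contains every $z_j$. By the continuity of $f^*$ on $U$, (15) then equals $g(y)$. □

**Remark 17** The hypotheses on the spaces in Corollary 14 and Theorem 15 are necessary. A non-Asplund space has an equivalent norm that is nowhere Fréchet differentiable. A space without the Radon-Nikodym property contains a nonempty closed bounded convex set with no strongly exposed point, whose indicator function is epi-pointed (see [12] for both facts). Since $Q$ is not countably $\mathcal H^{n-1}$-rectifiable, the respective conclusions then fail for every surface.

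## References

[1] G. Alberti, L. Ambrosio, P. Cannarsa, On the singularities of convex functions, *Manuscripta Math.* 76 (1992), 421–435.

[2] J. Benoist, A. Daniilidis, Subdifferential representation of convex functions: refinements and applications, *J. Convex Anal.* 12 (2005), 255–265.

[3] Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., 2000.

[4] J. B. Collier, The dual of a space with the Radon-Nikodym property, *Pacific J. Math.* 64 (1976), 103–106.

[5] C. A. De Bernardi, L. Veselý, On support points and support functionals of convex sets, *Israel J. Math.* 171 (2009), 15–27.

[6] R. Deville, A. Procházka, A parametric variational principle and residuality, *J. Funct. Anal.* 256 (2009), 3568–3587.

[7] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[8] N. Ghoussoub, B. Maurey, The asymptotic-norming and the Radon-Nikodym properties are equivalent in separable Banach spaces, *Proc. Amer. Math. Soc.* 94 (1985), 665–671.

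[9] J. Lindenstrauss, D. Preiss, On Fréchet differentiability of Lipschitz maps between Banach spaces, *Ann. of Math.* 157 (2003), 257–288.

[10] J. Lindenstrauss, D. Preiss, J. Tišer, *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*, Princeton Univ. Press, 2012.

[11] J. Matoušek, E. Matoušková, A highly non-smooth norm on Hilbert space, *Israel J. Math.* 112 (1999), 1–27.

[12] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

[13] D. Preiss, L. Zajíček, Fréchet differentiation of convex functions in a Banach space with a separable dual, *Proc. Amer. Math. Soc.* 91 (1984), 202–204.

[14] R. T. Rockafellar, On the maximal monotonicity of subdifferential mappings, *Pacific J. Math.* 33 (1970), 209–216.

[15] C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* 236 (1978), 171–176.

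[16] L. Veselý, A parametric smooth variational principle and support properties of convex sets and functions, *J. Math. Anal. Appl.* 350 (2009), 550–561.

[17] L. Zajíček, On the points of multiplicity of monotone operators, *Comment. Math. Univ. Carolin.* 19 (1978), 179–189.
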